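# On False Solutions of the Likelihood Equations for Mixture Means

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Suppose that observations in $\mathbb R^n$ are drawn from the density

$$p(x)=\frac1m\sum_{i=1}^m\varphi(x-\mu_i^o),\qquad m\ge2,$$

where $\varphi$ is the standard normal density. The proportions and covariances are known, and only the means are to be estimated. For a candidate $\bar\mu=(\mu_1,\dots,\mu_m)$, put

$$\varphi_i(x)=\varphi(x-\mu_i),\qquad q=\frac1m\sum_{i=1}^m\varphi_i,\qquad L(\bar\mu)=\int p\log q\,dx .$$

In the large-sample limit, the likelihood equations for the proportions, means and covariances, evaluated at the *true* proportions and covariances, read

$$\int \varphi_i\,\frac pq\,dx=1,\tag{1.a}$$

$$\int (x-\mu_i)\,\varphi_i\,\frac pq\,dx=0,\tag{1.b}$$

$$\int (x-\mu_i)(x-\mu_i)^T\varphi_i\,\frac pq\,dx=I,\tag{1.c}$$

for $i=1,\dots,m$. We call $\bar\mu$ a *full solution* if it satisfies all three groups, and we call it *false* if $q\ne p$.

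Walker [13] studied the iteration suggested by (1.b) alone, now known as the EM algorithm for the means [3]. He observed that the two unused groups of equations control its stability: where they hold, the derivative of the iteration is $I-Q$ with $Q$ positive semi-definite. He deduced local convergence when $m=2$, and near the true means when the components are widely separated. The restrictions on $m$ and on the separation are not needed for local convergence [11]. It remains to ask whether the restriction to a neighborhood of the true means can be dropped as well. Must a full solution be the true one?

There is reason to expect so. The system (1) has about $mn^2/2$ equations, and only $2mn$ unknowns even if the true means are counted among them. Jin et al. [8] showed that $L$ can have arbitrarily bad local maxima, and Chen et al. [2] described the local maxima for separated mixtures, but these works do not impose (1.a) or (1.c). Balanov and Bendory [1] proved a result which excludes false full solutions when $n=1$. The question also bears on the test of Gan and Jiang [5], which recognizes a wrong root by the failure of the information matrix equality. That equality holds at every full solution.

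We show that the answer is yes under each of Walker's two conditions, and no in general. For infinitely many $m$, in dimension $n=O(\log m)$, we construct a mixture with distinct means which has a false full solution. This solution is a strict local maximum of $L$, it attracts the iteration, and its total variation distance from $p$ tends to 1. Its loss in log-likelihood is of order $\log m$, which is the largest order possible for a full solution. To our knowledge, no false full solution was known before.

The true means in the example are specially chosen, and some lie very close together. We do not evaluate the constants, and we do not claim that the solution is a local maximum with respect to the covariances.

The construction uses the reflection group of type $E_7$. Combining group orbits so as to match invariant harmonics is a classical device in cubature [6]. The connection between weakly separated likelihoods, moments and group invariants is developed in [4] and [9].

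## 2. Preliminary discussion.

We write $w_i=\varphi_i/(mq)$ for the posterior probabilities and $Z$ for a standard normal vector. The equations (1) are conveniently expressed through Lindsay's gradient function [10],

$$D(y)=\int\varphi(x-y)\frac{p(x)}{q(x)}\,dx-1 .$$

They say exactly that $D$, its gradient and its Hessian vanish at every $\mu_i$.

The iteration is $\bar\mu\mapsto M(\bar\mu)$, where $M_i=\int xw_ip\,dx\big/\int w_ip\,dx$. We denote by $M^N$ the map obtained on replacing $p\,dx$ by the empirical distribution of $N$ independent observations. The first lemma is essentially the calculation of [11] and [13].

**Lemma 1:** *Let $\bar\mu$ be a full solution with distinct $\mu_i$, and let $s(x)$ be the gradient of $\log q(x)$ with respect to $\bar\mu$. Then the Hessian of $L$ at $\bar\mu$ equals $-\int ss^Tp\,dx$ and is negative-definite.*

*Furthermore, there is a ball about $\bar\mu$ on which, with probability 1 for all large $N$, the iterates of $M^N$ converge to a unique fixed point $\bar\mu^N$. One has $\bar\mu^N\to\bar\mu$, and the sample versions of (1.a) and (1.c) hold at $\bar\mu^N$ with error $O_P(N^{-1/2})$.*

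**Proof:** The $i$th block of $s$ is $w_i(x-\mu_i)$. The Hessian of $\log q$ is the sum of $-ss^T$ and a block-diagonal matrix with blocks $w_i[(x-\mu_i)(x-\mu_i)^T-I]$. These blocks have mean zero under $p$, by (1.a) and (1.c). This gives the formula for the Hessian, and also $\nabla M=I-Q$ with $Q=m\int ss^Tp\,dx$.

Exponentials with distinct exponents are linearly independent over the polynomials, so $Q$ is positive-definite. By Jensen's inequality and (1.c),

$$\bar v^TQ\bar v\le m\int\sum_iw_i\,[v_i\cdot(x-\mu_i)]^2\,p\,dx=|\bar v|^2 .$$

Hence $\|\nabla M\|<\lambda$ on a closed ball about $\bar\mu$, for some $\lambda<1$.

The $w_i$ and their derivatives are bounded on this ball by polynomials in $|x|$. By the uniform strong law, $M^N\to M$ in $C^1$ with probability 1. Thus $M^N$ is eventually a contraction of the ball into itself, and

$$|\bar\mu^N-\bar\mu|\le|M^N(\bar\mu)-\bar\mu|/(1-\lambda).$$

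The right side tends to zero and is $O_P(N^{-1/2})$. The last assertion follows from the central limit theorem at $\bar\mu$ and the mean value theorem. ∎

We now describe the seven-dimensional configuration on which the example rests. Identify $\mathbb R^7$ with the vectors in $\mathbb R^8$ whose coordinates sum to zero. The 126 roots of $E_7$ are the coordinate permutations of

$$(1,-1,0,0,0,0,0,0)\quad\text{and}\quad\tfrac12(1,1,1,1,-1,-1,-1,-1).$$

Their reflections generate a group $W$ of order $2903040$. Consider the unit vectors

$$a=\frac{(3,3,-1,\dots,-1)}{\sqrt{24}},\qquad b=\frac{(1,-1,0,\dots,0)}{\sqrt2},\qquad c=\frac{(7,-1,\dots,-1)}{\sqrt{56}} .$$

The stabilizer of a vector is generated by the reflections which fix it [7, §1.12]. Here the stabilizers have types $E_6$, $D_6$ and $A_6$, so the orbits $\mathcal A,\mathcal B,\mathcal C$ of $a,b,c$ have 56, 126 and 576 points.

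The stabilizer of $c$ permutes the last seven coordinates and acts irreducibly on $c^\perp$. Consequently a smooth $W$-invariant function $f$ has, at $c$, gradient $f_1c$ and Hessian $f_2cc^T+f_3(I-cc^T)$ for some numbers $f_1,f_2,f_3$. We write $J(f)=(f_1,f_2,f_3)$.

For $\varepsilon>0$, let $q_\varepsilon$ be the equally weighted mixture with means $\varepsilon\mathcal C$, and put

$$K(y,z)=\int_{\mathbb R^7}\frac{\varphi(x-\varepsilon y)\,\varphi(x-\varepsilon z)}{q_\varepsilon(x)}\,dx .$$

Let $k(y,z)$ be the average of $K(y,\cdot)$ over the orbit of $z$. It is $W$-invariant in each variable. The average of $K(\cdot,z)$ over $\mathcal C$ is 1, and so

$$k(c,z)=1\quad\text{for all }z.\tag{2}$$

Finally, set $g(z)=(g_1(z),g_2(z),g_3(z))=J(k(\cdot,z))$. The following lemma is proved in the appendix.

**Lemma 2:** *There exist $\varepsilon>0$, a dyadic rational $\theta\in(0,1)$, a closed ball $U$ about $0$ in $\mathbb R^3$, and positive continuous functions $r_1,r_2,r_3$ on $U$, with $r_1>r_2$, which have the following property. If $\nu_\xi$ spreads the masses $\theta/2,\ \theta/2,\ 1-\theta$ uniformly over $r_1(\xi)\mathcal A,\ r_2(\xi)\mathcal A,\ r_3(\xi)\mathcal B$, then*

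$$\int g\,d\nu_\xi=\xi\quad\text{for all }\xi\in U,\qquad\text{and}\qquad\int g_1^2\,d\nu_0>0 .$$

With $\xi=0$, the lemma gives a mixture of 238 components for which $q_\varepsilon$ satisfies all the likelihood equations. The true and fitted mixtures differ in size and in their proportions. The inequality $238<576$ will allow us to remove both differences.

## 3. Sufficient conditions for uniqueness, and a counterexample.

We begin with the limits on any counterexample. Let $\Delta=\min_{i\ne j}|\mu_i^o-\mu_j^o|$.

**Theorem 1:** *Every full solution satisfies $L(\bar\mu^o)-L(\bar\mu)\le\log m$. There is no false full solution if the true means are collinear, in particular if $m=2$. There is also none if $\Delta\ge C_0\sqrt{\log m}$, where $C_0$ is an absolute constant.*

**Proof:** Integrate the identity

$$\log q=\sum_iw_i\log(\varphi_i/m)-\sum_iw_i\log w_i$$

against $p$. By (1.a) and (1.c), the first sum contributes $-\log m-\frac n2\log(2\pi e)$ at every full solution, including the true one. The second term is non-negative. Hence

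$$L(\bar\mu^o)-L(\bar\mu)\le H:=-\int p\sum_iw_i^o\log w_i^o\,dx\le\log m,\tag{3}$$

where the $w_i^o$ are the true posterior probabilities.

Suppose next that the true means are collinear. Summing (1) over $i$ shows that $p$ and $q$ have the same first and second moments. The $\mu_i$ therefore lie on the same line, and we may take $n=1$.

We now use the zero count of [1, Proposition 3.1]. If $q\ne p$ and $q$ has $m'$ distinct means, then $p-q$ changes sign at most $2m'$ times, by Descartes' rule for exponential sums. Gaussian convolution is variation-diminishing, so $D=\varphi*((p-q)/q)$ has at most $2m'$ zeros, counted with multiplicity. A full solution requires $3m'$.

Suppose finally that $\Delta\ge C_0\sqrt{\log m}$, with $C_0$ large. Since $\log(1+t)\le\sqrt t$,

$$H\le\frac1m\sum_{i\ne j}\int\sqrt{\varphi(x-\mu_i^o)\varphi(x-\mu_j^o)}\,dx\le me^{-\Delta^2/8}.$$

Assume that no $\mu_i$ lies within $\Delta/6$ of some $\mu_j^o$. The set of points closer to $\mu_j^o$ than to every $\mu_i$ then has probability at least $1/m-e^{-\Delta^2/288}$ under $p$, and at most $e^{-\Delta^2/288}$ under $q$. This contradicts (3) and Pinsker's inequality. After relabelling, therefore, $|\mu_i-\mu_i^o|\le\Delta/6$ for all $i$, and $d_{ij}=|\mu_i-\mu_j|\ge2\Delta/3$ for $i\ne j$.

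We finish by diagonal dominance, as in [12]. Put $T_i(z)=E[w_i(z+Z)(z+Z-\mu_i)]$, so that

$$\nabla T_i(z)=E[w_i(z+Z)(z+Z-\mu_i)Z^T].$$

If $z$ lies on the segment $[\mu_j,\mu_j^o]$ and $i\ne j$, then $|z-\mu_j|\le d_{ij}/4$. The bound $w_i\le(\varphi_i/\varphi_j)^{1/4}$ gives $Ew_i(z+Z)\le e^{-d_{ij}^2/32}$. By the Cauchy–Schwarz inequality,

$$\|\nabla T_i(z)\|\le(2d_{ij}+2)e^{-d_{ij}^2/64}\le\frac1{4m}.$$

Writing $1-w_i=\sum_{j\ne i}w_j$, one finds in the same way that $\|\nabla T_i-I\|\le1/4$ on $[\mu_i,\mu_i^o]$.

Now $\sum_jT_i(\mu_j^o)=0$ by (1.b), and $\sum_jT_i(\mu_j)=\int(x-\mu_i)\varphi_i\,dx=0$. Subtract these equations for an index $i$ which maximizes $|\mu_i-\mu_i^o|$. The result is $|\mu_i-\mu_i^o|\le\frac12|\mu_i-\mu_i^o|$, so $\bar\mu=\bar\mu^o$. ∎

Our main result shows that uniqueness fails in general, and that the bound $\log m$ has the correct order.

**Theorem 2:** *There is a constant $c_0>0$ with the following property. Let $\ell$ be a sufficiently large power of 2, and put $n=7\ell$ and $m=576^\ell$. Then there are $m$ distinct true means in $\mathbb R^n$, and a full solution $\bar\mu$ with $m$ distinct means, such that*

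$$L(\bar\mu^o)-L(\bar\mu)\ge c_0\log m,\qquad\frac12\int|p-q|\,dx\ge1-m^{-c_0},$$

*and $|\mu_i-\mu_j^o|\ge c_0\sqrt{\log m}$ for all $i,j$. All the conclusions of Lemma 1 hold at $\bar\mu$.*

**Proof:** Fix the quantities of Lemma 2, and write $p_\xi(x)=\int\varphi(x-\varepsilon z)\,d\nu_\xi(z)$. The densities $p_0$ and $q_\varepsilon$ differ, because their mixing measures do. Let $\chi$ be the indicator of the $W$-invariant set $\{p_0>q_\varepsilon\}$. After shrinking $U$, there is $\tau>0$ such that

$$\int\chi\,p_\xi\,dx\ge\int\chi\,q_\varepsilon\,dx+2\tau\qquad\text{for }\xi\in U.\tag{4}$$

*Reduction to four equations.* Take the fitted means to be the $m$ points of $(\varepsilon\mathcal C)^\ell$, so that $q$ is the product of $\ell$ copies of $q_\varepsilon$. Let $\Gamma$ be the group which acts on $(\mathbb R^7)^\ell$ by applying an element of $W$ in each block and permuting the blocks. The true means will be the points $\varepsilon z$, where $z$ runs through a union of $\Gamma$-orbits with $m$ points in all.

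For the orbit $\Omega$ of $(z_1,\dots,z_\ell)$, put

$$\xi(\Omega)=\frac1\ell\sum_jg(z_j),\qquad V(\Omega)=\frac1\ell\sum_jg_1(z_j)^2 .$$

With one representative chosen from each orbit, we have

$$1+D(\varepsilon y)=\sum_\Omega\frac{|\Omega|}m\cdot\frac1{\ell!}\sum_{\omega}\prod_{j=1}^\ell k(y_j,z_{\omega(j)}),$$

where $\omega$ runs through the permutations of the blocks. Since $\Gamma$ is transitive on the fitted means, it is enough to examine this function at $y=(c,\dots,c)$.

By (2), every factor equals 1 there, so $D$ vanishes. The gradient and the diagonal blocks of the Hessian vanish if

$$\sum_\Omega|\Omega|\,\xi(\Omega)=0.\tag{5}$$

Each off-diagonal block is $cc^T$ times a weighted average of the numbers

$$\frac1{\ell(\ell-1)}\sum_{j\ne j'}g_1(z_j)g_1(z_{j'})=\frac{\ell\,\xi_1(\Omega)^2-V(\Omega)}{\ell-1}.$$

Thus the whole system (1) follows from the three equations (5) and the single equation

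$$\sum_\Omega|\Omega|\,[\ell\,\xi_1(\Omega)^2-V(\Omega)]=0.\tag{6}$$

*Choice of orbits.* For large $\ell$, the number $\ell\theta/2$ is an integer. For $\xi\in U$, let $\Omega_\xi$ be the orbit of a vector with $\ell\theta/2$ blocks equal to $r_1(\xi)a$, another $\ell\theta/2$ equal to $r_2(\xi)a$, and the rest equal to $r_3(\xi)b$.

By Lemma 2, $\xi(\Omega_\xi)=\xi$, so different values of $\xi$ give disjoint orbits. Also $V(\Omega_\xi)=\int g_1^2\,d\nu_\xi$ is continuous in $\xi$ and independent of $\ell$. All these orbits have the same size $S$, which is a multinomial coefficient times $56^{\ell\theta}126^{\ell(1-\theta)}$. In particular, $2^\ell$ divides $S$, and $S\le238^\ell$.

Write $m=2AS+R$ with integers $A$ and $R$ such that $2S\le R<4S$. Then $A$ grows exponentially in $\ell$. The number $R$ is divisible by $2^\ell$, and $\ell$ is a power of 2, so $R/(8\ell)$ is a large integer. It is therefore a non-negative integer combination of 7 and 72.

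The orbits of $(ra,0,\dots,0)$ and $(rc,0,\dots,0)$ have $56\ell$ and $576\ell$ points. Using distinct values of $r\in(0,1]$, choose disjoint orbits of these two kinds with $R$ points in all. We call them the *auxiliary* orbits. Their contribution to (5) is $O(S)$, and we denote it by $-2AS\eta$, so that $\eta=O(1/A)$. Their contribution to (6) is $O(\ell S)$.

Let $2\lambda_0$ be the radius of $U$. For $0\le\lambda\le\lambda_0$, complete the collection with the $2A$ orbits $\Omega_\xi$ given by

$$\xi=\eta\pm\lambda\,\frac{A+i}{2A}\,(1,0,0),\qquad i=1,\dots,A.$$

Then (5) holds for every $\lambda$. The left side of (6), divided by $2AS$, is continuous in $\lambda$. At $\lambda=0$ it tends to $-\int g_1^2\,d\nu_0<0$ as $\ell\to\infty$. At $\lambda=\lambda_0$ it is at least $\ell\lambda_0^2/4-O(1)$.

For large $\ell$, equation (6) therefore holds at some $\lambda>0$. The $2A$ values of $\xi$ are then distinct. We have obtained exactly $m$ distinct true means for which $(\varepsilon\mathcal C)^\ell$ is a full solution.

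*Distance from the truth.* Consider the event

$$\mathcal E=\Big\{x:\ \frac1\ell\sum_j\chi(x_j)\ge\int\chi\,q_\varepsilon\,dx+\tau\Big\}.$$

By Hoeffding's inequality, $q(\mathcal E)\le e^{-2\tau^2\ell}$. Under a normal density with mean in $\varepsilon\Omega_\xi$, the blocks are independent, and the average of the $\chi(x_j)$ has expectation $\int\chi\,p_\xi\,dx$. Hence (4) gives

$$p(\mathcal E)\ge1-e^{-2\tau^2\ell}-R/m,\qquad R/m\le4(238/576)^\ell .$$

This proves the bound on the total variation. The bound on the likelihood follows from the data-processing inequality:

$$L(\bar\mu^o)-L(\bar\mu)=\int p\log\frac pq\,dx\ge p(\mathcal E)\log\frac1{q(\mathcal E)}-\log2 .$$

Finally, all but at most one of the blocks of any true mean lie on the closed rays through $\mathcal A\cup\mathcal B$. These rays are at a fixed positive distance from $\varepsilon\mathcal C$. Every true mean is therefore at least a constant multiple of $\sqrt\ell$ away from every fitted mean. ∎

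## Appendix

Here we prove Lemma 2. The idea is to match the moments of $\mathcal C$ through degree seven by a combination of $\mathcal A$ and $\mathcal B$. The discrepancy in degree eight must then be offset by a small variance in the radii. The essential point is that the required variance turns out to be positive.

*Invariants.* The $W$-invariant polynomials are freely generated by forms of degrees $2,6,8,10,12,14,18$ [7, §§3.5, 3.7]. Put $\rho(x)=|x|^2$ and $P_d(x)=\sum_r(r\cdot x)^d$, where $r$ runs through the roots. Define

$$F=\frac{11P_6-240\rho^3}{8},\qquad G=\frac{247P_8-728\rho P_6+10080\rho^4}{100}.$$

Direct inspection of the roots gives the following table.

| $x$ | non-zero values of $(r\cdot x)^2$ | $P_4$ | $P_6$ | $P_8$ | $F$ | $G$ |
|---|---|---|---|---|---|---|
| $a$ | $2/3$ (54 roots) | 24 | 16 | $32/3$ | $-8$ | $32/3$ |
| $b$ | $2$ (2 roots), $1/2$ (64 roots) | 24 | 24 | 36 | 3 | 15 |
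| $c$ | $8/7$ (14 roots), $2/7$ (70 roots) | 24 | $1104/49$ | $8352/343$ | $48/49$ | $-1056/343$ |

Every invariant quartic form is a multiple of $\rho^2$, so $P_4=24\rho^2$. The Laplacians of $P_6$, $\rho^3$, $P_8$, $\rho P_6$ and $\rho^4$ are, respectively,

$$1440\rho^2,\qquad66\rho^2,\qquad112P_6,\qquad38P_6+1440\rho^3,\qquad104\rho^3 .$$

Hence $F$ and $G$ are harmonic. A basis of the invariants of degree at most 8 is

$$1,\ \rho,\ \rho^2,\ \rho^3,\ F,\ \rho^4,\ \rho F,\ G.$$

With $\theta_0=9/49$, the table gives

$$\theta_0F(a)+(1-\theta_0)F(b)=F(c),\qquad\gamma:=\theta_0G(a)+(1-\theta_0)G(b)-G(c)>0.\tag{7}$$

*Expansion of the kernel.* Put $\delta=\varepsilon^2$, and let $h(x)$ be the reciprocal of the average of $e^{c'\cdot x}$ over $c'\in\mathcal C$. That average is at least 1 and dominates each of its partial derivatives in absolute value. Thus $h$ and all its derivatives are bounded. Completing the square yields

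$$K(y,z)=e^{\delta\,y\cdot z}\,h_\delta(\delta(y+z)),\qquad h_\delta(x)=e^{\delta/2}\,Eh(x+\varepsilon Z).$$

Let $\psi_e$ be the homogeneous Taylor term of degree $e$ of $h_\delta$ at the origin. It is $W$-invariant, it converges as $\delta\to0$, and $\psi_0\to1$. We obtain

$$K(y,z)=\sum_{d+e\le8}\delta^{d+e}\,\frac{(y\cdot z)^d}{d!}\,\psi_e(y+z)+O(\delta^9),\tag{8}$$

uniformly on bounded sets, together with derivatives in $y$ and $z$.

Let $\nu$ be an invariant probability measure, depending on $\delta$ and supported in a fixed ball. Let $\sigma$ be $\nu$ minus the uniform probability on $\mathcal C$. The rescaled gradient function is

$$f(y)=\int k(y,z)\,d\nu(z)-1=\int K(y,z)\,d\sigma(z),\qquad\text{and}\qquad J(f)=\int g\,d\nu .$$

Suppose that, for each basis element $P$ above, of degree $j$,

$$\delta^{j-8}\int P\,d\sigma\longrightarrow\Lambda(P),\tag{9}$$

where

$$\Lambda(\rho)=\beta_2,\qquad\Lambda(\rho^2)=\beta_4,\qquad\Lambda(F)=\beta_6,\qquad\Lambda(G)=\gamma,$$

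and $\Lambda$ vanishes on $1,\rho^3,\rho^4,\rho F$. Extend $\Lambda$ to all polynomials of degree at most 8 by linearity and averaging over $W$.

In each term of (8), the part of degree less than $d+e$ in $z$ contributes $O(\delta^9)$ to $f$, by (9). Therefore

$$\delta^{-8}f(y)\longrightarrow\Phi(y)=\sum_{d+e\le8}\Lambda\Big[\frac{(y\cdot z)^d}{d!}\,\psi_e(z)\Big],$$

where $\Lambda$ acts in $z$ and the $\psi_e$ take their limiting values.

The form $(y\cdot z)^d/d!$ is the reproducing kernel for forms of degree $d$ under the inner product $\langle P,P'\rangle=P(\partial)P'$. Its $W$-average is the reproducing kernel of the invariant forms. In this inner product, harmonic forms are orthogonal to multiples of $\rho$. The average is thus zero for odd $d$, and for $d=2,4,6,8$ it is

$$\kappa_2\rho(y)\rho(z),\qquad\kappa_4\rho(y)^2\rho(z)^2,\qquad\kappa_6F(y)F(z)+\cdots,\qquad\kappa_8G(y)G(z)+\cdots.$$

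Here every $\kappa_d$ is positive, and the dots denote invariant multiples of $\rho(z)$. Since $\Lambda$ vanishes on $\rho^3,\rho^4$ and $\rho F$, we conclude that

$$\Phi=\text{const}+(\kappa_2\beta_2+\kappa\beta_4)\,\rho+\kappa_4\beta_4\,\rho^2+\kappa_6\beta_6\,F+\kappa_8\gamma\,G$$

for a fixed real number $\kappa$.

*The limiting equations.* One has $J(\rho)=(2,2,2)$ and $J(\rho^2)=(4,12,4)$. Homogeneity and harmonicity give

$$J(F)=F(c)\,(6,30,-5),\qquad J(G)=G(c)\,(8,56,-28/3).$$

Put $X=\kappa_6\beta_6F(c)$ and $Y=\kappa_8\gamma G(c)$. Subtracting the first of the equations $J(\Phi)=0$ from each of the others gives

$$8\kappa_4\beta_4+24X+48Y=0,\qquad11X+\tfrac{52}3Y=0 .$$

These determine $\beta_4$ and $\beta_6$, and the first equation then determines $\beta_2$. So $J(\Phi)$ is an invertible affine function of $(\beta_2,\beta_4,\beta_6)$. Its zero $(\beta_2^*,\beta_4^*,\beta_6^*)$ satisfies

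$$\kappa_4\beta_4^*=-\tfrac{14}{11}\,\kappa_8\,\gamma\,G(c)>0,\tag{10}$$

because $\gamma>0$ and $G(c)<0$.

*Choice of the measure.* For each small $\delta$, choose a dyadic rational $\theta$ within $\delta^3$ of $\theta_0-\delta^2\beta_6^*/11$. For parameters $(s,t,u)$ in a bounded set, let $\nu$ be the measure described in Lemma 2, with

$$r_1^2,\ r_2^2=1+\delta^2\big((1-\theta)s\pm t\big)+\delta^6u,\qquad r_3^2=1-\delta^2\theta s+\delta^6u .$$

Then $\int d\sigma=0$ and $\int\rho\,d\sigma=\delta^6u$ exactly. Expanding in powers of $\rho-1$ and using (7), we find

$$\begin{aligned}
\int\rho^2\,d\sigma&=\delta^4\big[\theta_0(1-\theta_0)s^2+\theta_0t^2\big]+O(\delta^6),\\
\int F\,d\sigma&=\delta^2\big[\beta_6^*-33\,\theta_0(1-\theta_0)s\big]+O(\delta^3),\\
\int G\,d\sigma&=\gamma+O(\delta^2).
\end{aligned}$$

The integrals of $\rho^3$ and $\rho^4$ are $O(\delta^4)$, and that of $\rho F$ is $O(\delta^2)$. Hence (9) holds with

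$$\beta_2=u,\qquad\beta_4=\theta_0(1-\theta_0)s^2+\theta_0t^2,\qquad\beta_6=\beta_6^*-33\,\theta_0(1-\theta_0)s .$$

These moments are polynomials in $(s,t,u)$, and the remainder in (8) may be differentiated. Thus $\delta^{-8}J(f)\to J(\Phi)$ in $C^1$ as a function of $(s,t,u)$.

By (10), the number $t^*=\sqrt{\beta_4^*/\theta_0}$ is real and positive. The limit map vanishes at $(0,t^*,\beta_2^*)$, and its derivative there is invertible. For every sufficiently small $\delta$, the map $(s,t,u)\mapsto\int g\,d\nu$ therefore has a nearby zero with invertible derivative. Its local inverse supplies $U$ and $r_1,r_2,r_3$, and $r_1>r_2$ because $t>0$.

It remains to check that $\int g_1^2\,d\nu_0>0$. The terms of (8) through order $\delta^2$ give

$$g_1(z)=\delta^2\big(2\kappa_2\psi_0|z|^2+\text{const}\big)+O(\delta^3)$$

in $C^1$ on bounded sets. For small $\delta$, the function $r\mapsto g_1(ra)$ is thus strictly increasing on $[1/2,2]$. It cannot vanish at both $r_1$ and $r_2$, and Lemma 2 follows. ∎
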